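# Sharp penultimate approximations for the conditional multivariate extremes tail model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional extremes model of Heffernan and Tawn rests on a limit that can be approached very slowly. For the bivariate Gaussian copula at return period $n$, Lugrin, Davison and Tawn give penultimate norming functions and a remainder of order $(\log n)^{-1/2}$. We find the best accuracy attainable by any norming functions, with exact constants, in total variation and Kolmogorov distance. The result holds in any dimension under a condition of von Mises type. The best error relative to the limit distribution is of order $(\log n)^{-1/2}$. If the residual distribution is free and the model is judged on all threshold exceedances, it is of order $(\log n)^{-3/2}$, and the original Heffernan–Tawn family already attains the optimal constant. Further progress therefore requires a change of shape. For Gaussian copulas, a polynomial norming of degree $k\ge2$ has optimal error of exact order $(\log n)^{-(k+2)/2}$, and a model with two extra parameters fits the exceedances with error $O\{(\log n)^{-5/2}\}$.

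**Keywords:** conditional extremes, Gaussian copula, penultimate approximation, rate of convergence

## 1 Introduction

Flood defences, offshore structures and financial portfolios are exposed to several variables at once, and their safety depends on how the others behave when one is extreme. The model of Heffernan and Tawn (2004) describes this behaviour without requiring the largest values to occur together.

Following Keef et al. (2013), let $X$ and the components of $Y\in\mathbb R^d$ be standard Laplace variables. Operations on vectors are componentwise. The model supposes that for some functions $a$ and $b>0$, the law of $\{Y-a(x)\}/b(x)$ given $X=x$ tends to a non-degenerate limit $H$. In applications one chooses a threshold $u$ and assumes that
$$
Y=\alpha_uX+X^{\beta_u}Z,\qquad X>u,\tag{1.1}
$$
where $Z$ is independent of $X$ and its law is left unspecified. The return period $n=1/\Pr(X>u)$ satisfies $u\sim\log n$.

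Lugrin et al. (2019) asked whether richer norming functions reduce the error of this approximation. Their slowest example is the bivariate Gaussian copula, for which the usual norming has error $O(x^{-1/2}\log x)$. For correlation $\rho>0$, their Theorem 4.1 proposes
$$
a_1(x)=\rho^2x+\tfrac12(1-\rho^2)\log x,\qquad b_1(x)=x^{1/2-1/(4x)},\tag{1.2}
$$
together with a level-dependent Gaussian residual law $H_x$, and states a remainder $O(x^{-1/2})$.

We strengthen that theorem in three ways.

1. For a general class of distributions in any dimension, we find the exact asymptotic error of the best location–scale norming. It is $Cx^{-1/2}$, with an explicit constant $C$.
2. For the same class, the distance from the law of the exceedances to the set of all location–scale models is asymptotically $\frac12C(\log2)u^{-3/2}$. Model (1.1) attains this, so no extension of the norming functions improves its fit to first order.
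3. A quadratic term in the residual overcomes both barriers. For Gaussian copulas it reduces the two errors to $O(x^{-2})$ and $O(u^{-5/2})$.

Section 2 discusses earlier work. Section 3 contains the general result, which Section 4 applies to Gaussian and related copulas. Section 5 presents the extended model. All proofs are in the Appendix.

## 2 Earlier penultimate analyses

Fisher and Tippett (1928) noticed that Gaussian maxima are better described by a Weibull-type law than by their Gumbel limit. Hall (1979) showed that no choice of norming constants gives convergence to that limit faster than $1/\log n$. Gomes (1984) and Smith (1987) developed the remedy, which is to let the shape parameter depend on $n$. Rates in the uniform and total variation metrics under von Mises conditions are given by de Haan and Resnick (1996). We seek conditional counterparts of both the lower bound and the remedy.

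For conditional extremes, Heffernan and Tawn (2004) list rates for particular copulas and normings, and Lugrin et al. (2019) examine three bivariate examples to second order. A revised version of the latter paper appeared as Lugrin et al. (2021). Our detailed comparisons are with the 2019 text, the only one we have examined in full, but our lower bounds cover every choice of norming functions. On the original margins, Abdous et al. (2008), Hashorva (2009) and Fougères and Soulier (2010) obtain second-order corrections to the law of $Y$ given $X>u$ for bivariate elliptical and polar distributions. Those results concern specified approximations. We know of no earlier lower bound over all normings and residual laws.

We borrow three further ideas. Nolde and Wadsworth (2022) relate the first-order norming to the gauge function, which is the scaling limit of the negative log-density. The cubic term as the leading error of a Gaussian approximation is familiar from Laplace's method; see Katsevich (2023) for total variation results. Polynomial transformations of a normal variable go back at least to Cornish and Fisher (1938).

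## 3 Optimal sub-asymptotic conditional extremes

Write $P_x$ for the law of $Y$ given $X=x$, and $\mathcal L(\cdot)$ for the law of a random vector. For a signed measure $\nu$, let $\|\nu\|=\sup_{A}|\nu(A)|$, where $A$ ranges either over all Borel sets (total variation) or over lower orthants (Kolmogorov distance). Every result holds for both choices. We identify densities with measures.

The error at level $x$ of the location–scale model with residual law $G$ is
$$
e(x;a,b,G)=\|P_x-\mathcal L\{a(x)+b(x)Z\}\|,\qquad Z\sim G.
$$
We study
$$
\begin{aligned}
\Delta_{\rm lim}(x)&=\inf_{a,b}e(x;a,b,H),\\
\Delta_{\rm sup}(u)&=\inf_{a,b,G}\ \sup_{x>u}e(x;a,b,G),\\
\Delta_{\rm fit}(u)&=\inf_{a,b,G}\int_u^\infty e(x;a,b,G)\,e^{u-x}\,dx .
\end{aligned}
$$
Here $a$ and $b>0$ are arbitrary measurable functions and $G$ is an arbitrary law on $\mathbb R^d$; all may depend on $u$. In total variation, the last integral is the distance between the true and modelled joint laws of $(X,Y)$ given $X>u$. Let $\Delta_{\rm HT}(u)\ge\Delta_{\rm fit}(u)$ be the infimum of that integral over models of the form (1.1).

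**Condition V.** The vector $(X,Y)$ has a density $f$. Put $L_t(x,y)=-t^{-1}\log f(tx,ty)$. There are $\alpha\in\mathbb R^d$, a closed ball $U$ centred at $(1,\alpha)$ and a function $g\in C^4(U)$ with the following properties.

- **(V1)** For large $t$, $L_t\in C^4(U)$, and $\eta_t=\|L_t-g\|_{C^4(U)}\to0$. If $d\ge2$, then also $\eta_t=o(t^{-1/2})$.
- **(V2)** For a positive definite matrix $\Sigma$ and a cubic form $\kappa$,
$$g(1,\alpha+z)=g(1,\alpha)+\tfrac12z^{\mathsf T}\Sigma^{-1}z+\kappa(z)+O(|z|^4).$$
- **(V3)** For each $\epsilon>0$, $\Pr(|Y-\alpha x|>\epsilon x\mid X=x)=o(x^{-3/2})$.

The function $g$ is the gauge function, and (V1) says that the limit defining it may be differentiated. In the bivariate case no rate is assumed for that limit.

Let $H=\mathcal N(0,\Sigma)$, with density $h$. For $\theta=(\mu,\lambda)\in\mathbb R^{2d}$, define
$$
S\theta=-\operatorname{div}\{(\mu+\lambda z)h(z)\},\qquad C=\min_\theta\|\kappa h+S\theta\|.\tag{3.1}
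$$
Thus $C$ measures the part of the cubic term that changes of location and scale cannot absorb. We also need two numerical constants:

- in total variation, $\omega=\omega_1=\log2$;
- in Kolmogorov distance, $\omega\approx0.2785$ solves $\omega e^{\omega}=e^{-1}$, and $\omega_1=1+\omega$.

**Theorem 3.1.** *Under Condition V, as $x,u\to\infty$,*
$$
x^{1/2}\Delta_{\rm lim}(x)\to C,\qquad u^{1/2}\Delta_{\rm sup}(u)\to \frac C2,\tag{3.2}
$$
$$
u^{3/2}\Delta_{\rm fit}(u)\to\frac{C\log2}{2},\qquad u^{3/2}\Delta_{\rm HT}(u)\to\frac{C\log2}{2}.\tag{3.3}
$$
*The last limit is attained with parameters $\alpha_u\to\alpha$ and $\beta_u\to1/2$. The constant $C$ is positive if and only if $\kappa\not\equiv0$. If $d=1$ and $\kappa(z)=\kappa_3z^3$, then*
$$
C=(2/\pi)^{1/2}\,\omega\,|\kappa_3|\,\Sigma^{3/2}.\tag{3.4}
$$

The proof shows that, modulo location and scale, the distance between $P_x$ and $P_{x'}$ is approximately $C|x^{-1/2}-x'^{-1/2}|$. An optimal residual law is therefore the one at level $4u$ for $\Delta_{\rm sup}$, and the one at the median exceedance $u+\log2$ for $\Delta_{\rm fit}$.

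## 4 Examples

In both examples, $(X,Y)$ is the Laplace-scale version of a vector $(V,W)\in\mathbb R\times\mathbb R^d$ with positive definite correlation matrix
$$
R=\begin{pmatrix}1&\rho^{\mathsf T}\\ \rho&\Omega+\rho\rho^{\mathsf T}\end{pmatrix},\qquad \rho_j\ne0,\quad j=1,\dots,d.
$$
When $d=1$ we write $\sigma^2=\Omega=1-\rho^2$.

### 4.1 Gaussian distribution

Let $N\sim\mathcal N(0,\Omega)$. By a *norming of degree $k$* we mean a map $p(z)=(p_1(z_1),\dots,p_d(z_d))$ whose components are polynomials of degree at most $k$. We give explicit formulae for positive correlations; a negative $\rho_j$ is handled by changing the sign of $Y_j$.

**Theorem 4.1.** *Let $(V,W)$ be Gaussian.*

*(a) Condition V holds with $\alpha=\operatorname{sign}(\rho)\rho^2$ and $\Sigma_{ij}=2|\rho_i\rho_j|\Omega_{ij}$. Hence (3.2) and (3.3) hold, and $C>0$.*

*(b) Let $d=1$ and $\rho>0$. Then*
$$
C=\frac{\omega\sigma}{2\sqrt\pi\,\rho}.
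$$
*Put $A(x)=\sigma^2\{\frac12\log(\pi x)+\omega_1-1\}+\log\rho$. The limit for $\Delta_{\rm lim}$ is attained by $a(x)=\rho^2x+A(x)$ and $b(x)=x^{1/2}$. The limit for $\Delta_{\rm HT}$ is attained, with a suitable residual law, by*
$$
\alpha_u=\rho^2-\frac{A(u)-\sigma^2}{u},\qquad\beta_u=\frac12.\tag{4.1}
$$

*(c) For every $d$ and every fixed $k\ge2$, the infimum over normings of degree $k$ satisfies*
$$
\inf_p\|P_x-\mathcal L\{p(N)\}\|\asymp x^{-(k+2)/2}.\tag{4.2}
$$
*When $k=2$ and all $\rho_j>0$, the order $x^{-2}$ is attained by $p(z)=a_2(x)+b_2(x)z+c_2(x)z^2$, where $\ell_x=\{1-1/(2x)\}\log(\pi x)$ and*
$$
\begin{gathered}
a_2(x)=\rho^2x+\frac{1-\rho^2}{2}\ell_x+\log\rho+\frac{1-\rho^4}{2\rho^2x},\\
b_2(x)=\{\rho^2(2x-\ell_x)+2\}^{1/2},\qquad c_2(x)=\frac12-\frac1{4\rho^2x}.
\end{gathered}\tag{4.3}
$$

Take $H_x$ to be the law of $N+c_2(x)N^2/b_2(x)$. With the norming $(a_2,b_2)$, the subasymptotic remainder of Lugrin et al. (2019, equation 3.6) is then $O\{(\log n)^{-2}\}$ in place of $O\{(\log n)^{-1/2}\}$, uniformly over Borel sets. By (3.2), no Gaussian $H_x$ can give $o\{(\log n)^{-1/2}\}$ in their bivariate setting.

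Part (b) also corrects the 2019 statement. The norming (1.2) differs from the optimal one by $O(1)$ in location and by a factor $1+O(x^{-1}\log x)$ in scale. Its error relative to $H$ therefore has exact order $x^{-1/2}$, so it does remove the logarithmic factor. The variance-inflated Gaussian law proposed there is at distance of order $x^{-1/2}\log x$ from $H$, so using that law brings the factor back.

The leading correction to $\rho^2$ in (4.1) has the opposite sign to that in $a_1(u)/u$. This is because the mean of $Z$ in (1.1) contributes a free multiple of $x^{1/2}$ to the location.

### 4.2 Exponential power distribution

Now let $(V,W)$ have density proportional to $\exp\{-(\zeta^{\mathsf T}R^{-1}\zeta)^{\gamma/2}/\gamma\}$, $\zeta\in\mathbb R^{1+d}$, for some $\gamma>0$. The Gaussian case is $\gamma=2$.

**Theorem 4.2.** *Condition V holds with $\eta_t=O(t^{-1}\log t)$ and*
$$
\alpha=\operatorname{sign}(\rho)|\rho|^\gamma,\qquad\Sigma_{ij}=\gamma|\rho_i\rho_j|^{\gamma-1}\Omega_{ij},\qquad\kappa(z)=\frac{1-\gamma}{2\gamma}\,z^{\mathsf T}\Sigma^{-1}(z^2/\alpha).
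$$
*Thus $C>0$ if and only if $\gamma\ne1$. When $d=1$,*
$$
C=\frac{\omega\,|\gamma-1|\,\sigma}{(2\pi\gamma)^{1/2}\,|\rho|}.
$$

## 5 A penultimate model with a shape parameter

Theorem 3.1 shows that the leading lack of fit of (1.1) comes from skewness that changes with $x$. This suggests the model
$$
Y=\alpha_uX+\delta_u+X^{\beta_u}Z+\xi_uZ^2,\qquad X>u,\tag{5.1}
$$
where $Z$ is again independent of $X$ with unspecified law. Like the simplest extension of Lugrin et al. (2019), it has two extra parameters per component. Define
$$
\Delta_{\rm quad}(u)=\inf\int_u^\infty\|P_x-\mathcal L(\alpha_ux+\delta_u+x^{\beta_u}Z+\xi_uZ^2)\|\,e^{u-x}\,dx,
$$
the infimum being over the four parameters and the law of $Z$.

**Theorem 5.1.** *(a) If $d=1$ and Condition V holds, then $\Delta_{\rm quad}(u)=o(u^{-3/2})$.*

*(b) For the Gaussian copulas of Theorem 4.1, in any dimension, $\Delta_{\rm quad}(u)=O(u^{-5/2})$.*

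In these cases, whenever $C>0$, model (5.1) is asymptotically more accurate than every location–scale model, however its norming functions and residual law are chosen.

Our results concern absolute approximation errors. They do not address estimation, or relative errors of very small probabilities, and we do not claim that the exponent in Theorem 5.1(b) is optimal. Condition V forces a Gaussian limit, so the logistic and inverted logistic examples of Lugrin et al. (2019) lie outside its scope.

## A Appendix

Throughout, $K$ and $k_0$ denote positive constants that may change from line to line. Both norms are bounded by the $L^1$ norm and are invariant under componentwise increasing homeomorphisms of $\mathbb R^d$.

### A.1 Proof of Theorem 3.1

**Mode and curvature.** Put $\Gamma(x,w)=L_x(1,w)$. For $(y,w)$ near $(1,\alpha)$ we have $\Gamma(ty,w)=L_t(y,yw)/y$. As $t\to\infty$, the right side converges in $C^4$ at rate $O(\eta_t)$, and the left side identifies the limit as $g(1,w)$. Differentiating at $y=1$ gives, uniformly for $w$ near $\alpha$,
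$$
x^i\partial_x^i\nabla_w^j\{\Gamma(x,w)-g(1,w)\}=O(\eta_x),\qquad i+j\le4.\tag{A.1}
$$
For large $x$, therefore, $\Gamma(x,\cdot)$ is uniformly strongly convex on a fixed ball about $\alpha$, with an interior minimiser $w(x)$. Let
$$
J(x)=\nabla_w^2\Gamma\{x,w(x)\},\qquad r_j(x)=\{(\Sigma^{-1})_{jj}/J_{jj}(x)\}^{1/2}.
$$
Implicit differentiation of $\nabla_w\Gamma\{x,w(x)\}=0$, together with (A.1), gives
$$
x^i\frac{d^i}{dx^i}\big(w-\alpha,\ J-\Sigma^{-1},\ r-1\big)=O(\eta_x),\qquad i=0,1,2.\tag{A.2}
$$
The matrix $B=\operatorname{diag}(r)J\operatorname{diag}(r)$ tends to $\Sigma^{-1}$ and satisfies $B'(x)=o(x^{-3/2})$. For $d=1$ this holds because $B$ is constant, and for $d\ge2$ it follows from (V1).

Set
$$
s=x^{-1/2},\qquad\tilde a(x)=xw(x),\qquad\tilde b(x)=x^{1/2}r(x),
$$
and let $Z_x$ have the law of $\{Y-\tilde a(x)\}/\tilde b(x)$ given $X=x$. Its density is proportional to $e^{-\Lambda(s,z)}$, where
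$$
\Lambda(s,z)=x\big[\Gamma\{x,w(x)+srz\}-\Gamma\{x,w(x)\}\big].
$$
Fix a smooth function $0\le\chi\le1$ that equals one near the origin and has sufficiently small support. Let $q_s$ be the probability density proportional to $\chi(sz)e^{-\Lambda(s,z)}$, and put $q_0=h$. Since $sZ_x$ is distributed as $\{Y/x-w(x)\}/r(x)$, (V3) gives
$$
\|\mathcal L(Z_x)-q_s\|=o(x^{-3/2})\tag{A.3}
$$
in total variation. For $\theta=(\mu,\lambda)$, let $q_{s,\theta}$ be the density of $\mu+e^\lambda Z$ when $Z\sim q_s$.

**Lemma A.1.** *As $(s,\theta)$ and $(s',\theta')$ tend to zero with $s,s'\ge0$, we have, in $L^1$,*
$$
q_{s,\theta}-q_{s',\theta'}=-(s-s')\kappa h+S(\theta-\theta')+o(|s-s'|+|\theta-\theta'|).\tag{A.4}
$$

*Proof.* For $sz$ in the support of $\chi$, Taylor's formula gives $\Lambda(s,z)=\frac12z^{\mathsf T}Bz+sM(x,sz)[z]$, where
$$
M(x,v)[z]=\frac12\int_0^1(1-t)^2\,\nabla_w^3\Gamma\{x,w(x)+trv\}[rz,rz,rz]\,dt.
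$$
By (A.1) and (A.2), the coefficients of this cubic form and their $v$-derivatives are bounded, and their $x$-derivatives are $O(\eta_x/x)$. Moreover $M(x,v)\to\kappa$ as $x\to\infty$ and $v\to0$. Since $dx/ds=-2x^{3/2}$,
$$
\partial_s\Lambda=-x^{3/2}z^{\mathsf T}B'z+M[z]+(sz\cdot\nabla_vM)[z]-2x(\partial_xM)[z].
$$
This is bounded by $K(1+|z|^3)$ and tends locally uniformly to $\kappa(z)$ as $s\to0$. Also $\nabla_z\Lambda=Bz+O(s|z|^2)$, and $\Lambda\ge k_0|z|^2$ by strong convexity.

By dominated convergence, the normalising constant of $q_s$ tends to that of $h$. Its $s$-derivative tends to zero, because $\kappa$ is odd. Consequently
$$
q_s+|\partial_sq_s|+|\nabla q_s|\le Ke^{-k_0|z|^2},\tag{A.5}
$$
and $(q_s,\partial_sq_s,\nabla q_s)\to(h,-\kappa h,\nabla h)$ locally uniformly.

Now $q_{s,\theta}(z)=e^{-\sum_j\lambda_j}q_s\{e^{-\lambda}(z-\mu)\}$. Dominated convergence shows that $\partial_sq_{s,\theta}\to-\kappa h$ and $\partial_\theta q_{s,\theta}\to S$ in $L^1$ as $(s,\theta)\to0$. Integrating along a segment proves (A.4) for $s,s'>0$, and continuity extends it to $s=0$ or $s'=0$. ∎

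One consequence is used below. If $Z\sim q_{s,\theta}$ with $(s,\theta)$ small, then
$$
\|\mathcal L(\mu'+e^{\lambda'}Z)-\mathcal L(Z)\|\le K(|\mu'|+|\lambda'|)\quad\text{for all }\mu',\lambda'.\tag{A.6}
$$
This follows from (A.4) for small $(\mu',\lambda')$, and otherwise from the fact that the left side is at most one.

**The constant.** We have
$$
S\theta=\Big\{(\mu+\lambda z)^{\mathsf T}\Sigma^{-1}z-\sum_j\lambda_j\Big\}h.
$$
The linear terms and the coefficients of $z_j^2$ show that $S$ is injective. Hence $\|S\theta\|\ge k_0|\theta|$, and the minimum in (3.1) is attained at some $\theta_*=(\mu_*,\lambda_*)$. As $S\theta/h$ has degree at most two, $C=0$ exactly when $\kappa\equiv0$.

Let $d=1$. For functions with integral zero, both norms are invariant under $F(z)\mapsto-F(-z)$. This map sends $\kappa h+S(\mu,\lambda)$ to $\kappa h+S(\mu,-\lambda)$, so by convexity we may take $\lambda_*=0$. Substituting $\mu=-t\kappa_3\Sigma^2$ and rescaling gives
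$$
C=|\kappa_3|\Sigma^{3/2}\min_t\|(z^3-tz)\varphi(z)\|,
$$
where $\varphi$ is the standard normal density.

In total variation, the substitution $y=z^2/2$ shows that the norm equals $(2\pi)^{-1/2}\int_0^\infty|2y-t|e^{-y}dy$. This is least at $t=2\log2$, where its value is $(2/\pi)^{1/2}\log2$.

In Kolmogorov distance the norm is $\sup_z|z^2+2-t|\varphi(z)$. For $t\ge0$ it equals $\varphi(0)\max(|t-2|,2e^{-t/2})$, and for $t<0$ it exceeds $2\varphi(0)$. It is least at $t=2+2\omega$, where its value is $(2/\pi)^{1/2}\omega$.

This proves (3.4), and shows that for $d=1$ we may take
$$
\mu_*=-2\omega_1\kappa_3\Sigma^2,\qquad\lambda_*=0.\tag{A.7}
$$

**Lower bounds.** We first show that, for each $\epsilon>0$ and all sufficiently small $s,s'\ge0$,
$$
\inf_{\theta\in\mathbb R^{2d}}\|q_s-q_{s',\theta}\|\ge(C-\epsilon)|s-s'|.\tag{A.8}
$$
Otherwise there are sequences $s\neq s'$ tending to zero, and $\theta$, with $\|q_s-q_{s',\theta}\|<(C-\epsilon)|s-s'|$. Both $q_{s'}$ and $q_{s',\theta}$ then converge weakly to $H$.

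The convergence of types theorem says that if real variables $Z_n$ and $\mu_n+e^{\lambda_n}Z_n$ have the same non-degenerate limit law, then $\mu_n,\lambda_n\to0$ (Leadbetter et al., 1983, Theorem 1.2.3). Applied to each margin, it gives $\theta\to0$. By (A.4),
$$
\|q_s-q_{s',\theta}\|=\|(s-s')\kappa h+S\theta\|+o(|s-s'|+|\theta|).
$$
Since $\|S\theta\|\ge k_0|\theta|$, this forces $\theta=O(|s-s'|)$. The right side is then at least $\{C-o(1)\}|s-s'|$, a contradiction.

Taking $s'=0$ in (A.8) and using (A.3) gives the lower bound for $\Delta_{\rm lim}$.

Now fix any $a,b,G$. The model laws at $x$ and $x'$ are images of one another under a componentwise increasing affine map. Invariance of the norm, the triangle inequality, (A.3) and (A.8) therefore give, for large $u$,
$$
e(x;a,b,G)+e(x';a,b,G)\ge(C-\epsilon)\,|x^{-1/2}-x'^{-1/2}|-o(u^{-3/2}),\tag{A.9}
$$
uniformly in $x,x'>u$ and in $a,b,G$. Letting $x\downarrow u$ and $x'\to\infty$ gives the lower bound for $\Delta_{\rm sup}$.

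For $\Delta_{\rm fit}$, put $x=u-\log t$ and $x'=u-\log(1-t)$, and integrate (A.9) over $0<t<1$. Each term on the left integrates to $\int_u^\infty e(x;a,b,G)e^{u-x}dx$. On the right,
$$
u^{3/2}|x^{-1/2}-x'^{-1/2}|\to\tfrac12\big|\log\{t/(1-t)\}\big|,
$$
and the limit has integral $\log2$. Fatou's lemma gives $\liminf u^{3/2}\Delta_{\rm fit}(u)\ge\frac12C\log2$.

**Upper bounds.** Define
$$
a_*(x)=\tilde a(x)+r(x)\mu_*,\qquad b_*(x)=\tilde b(x)e^{s\lambda_*}.
$$
The corresponding residual is $e^{-s\lambda_*}(Z_x-s\mu_*)$. By (A.3), its law is within $o(x^{-3/2})$ of $G_s=q_{s,\theta(s)}$, where $\theta(s)=(-se^{-s\lambda_*}\mu_*,-s\lambda_*)$. The derivative of $\theta(s)$ tends to $-\theta_*$, so (A.4) gives
$$
e(x;a_*,b_*,G_{s_0})=\{C+o(1)\}\,|x^{-1/2}-s_0|+o(u^{-3/2}),\tag{A.10}
$$
uniformly in $x\ge u$ and $0\le s_0\le u^{-1/2}$. The choices $s_0=0$ and $s_0=u^{-1/2}/2$ complete the proof of (3.2).

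Next take $x_0=u+\log2$ and $s_0=x_0^{-1/2}$. By dominated convergence,
$$
u^{3/2}\int_u^\infty|x^{-1/2}-s_0|e^{u-x}dx\to\frac12\int_0^\infty|y-\log2|e^{-y}dy=\frac{\log2}2 .
$$
This gives the limit for $\Delta_{\rm fit}$.

**The Heffernan–Tawn family.** Put
$$
\hat a(x)=\alpha_ux+\{a_*(x_0)-\alpha_ux_0\}(x/x_0)^{\beta_u},\qquad\hat b(x)=b_*(x_0)(x/x_0)^{\beta_u}.
$$
If $Z_0\sim G_{s_0}$, then $\hat a(X)+\hat b(X)Z_0$ has the form (1.1), with $Z$ an affine function of $Z_0$. Suppose that $\alpha_u\to\alpha$, $\beta_u\to1/2$ and
$$
\hat a'(x_0)-a_*'(x_0)=o(u^{-1}),\qquad\beta_u-x_0b_*'(x_0)/b_*(x_0)=o(u^{-1/2}).\tag{A.11}
$$
Such parameters exist. Indeed, both differences vanish for
$$
\beta_u=\frac{x_0b_*'(x_0)}{b_*(x_0)},\qquad\alpha_u=\frac{a_*'(x_0)-\beta_ua_*(x_0)/x_0}{1-\beta_u},
$$
and these have the required limits by (A.2).

Uniformly on $x\ge u$, (A.2) shows that $a_*''$ and $\hat a''$ are $o(u^{-1})$, and that $(\log b_*)''$ and $(\log\hat b)''$ are $O(u^{-2})$. The two normings agree at $x_0$, so Taylor's theorem gives
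$$
\left|\frac{\hat a(x)-a_*(x)}{b_*(x)}\right|+\left|\log\frac{\hat b(x)}{b_*(x)}\right|=o(u^{-3/2})\{1+(x-u)^2\}.
$$
By (A.6), replacing $(a_*,b_*)$ with $(\hat a,\hat b)$ changes the integrated error by $o(u^{-3/2})$. This proves the limit for $\Delta_{\rm HT}$. ∎

### A.2 Proof of Theorem 4.1

Part (a) and the value of $C$ are the case $\gamma=2$ of Theorem 4.2, which is proved independently below. In the rest we assume that all $\rho_j>0$. This loses nothing in part (c), since we prove the upper bound in total variation and the lower bound for a single margin, and both are unaffected by changes of sign.

Let $T$ be the odd increasing function with $T(w)=-\log[2\{1-\Phi(w)\}]$ for $w\ge0$. With $v=T^{-1}(x)$ and $m=\rho v$,
$$
P_x=\mathcal L\{T(m+N)\}.
$$
For $w>0$ we have $1-\Phi(w)=w^{-1}\varphi(w)I(w^{-2})$, where $I(t)=\int_0^\infty e^{-y-ty^2/2}dy$. The function $I$ is smooth on $[0,\infty)$, with $I(0)=1$ and $I'(0)=-1$. Hence
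$$
T(w)=\tfrac12w^2+\tfrac12\log(\pi w^2/2)+w^{-2}+O(w^{-4}),\tag{A.12}
$$
and this expansion may be differentiated any number of times. In particular,
$$
T^{(j)}(w)\sim(-1)^{j-1}(j-1)!\,w^{-j},\qquad j\ge3.\tag{A.13}
$$

Substituting (A.12) into $T(v)=x$ gives first $v^2=2x-\log(\pi x)+O(x^{-1}\log x)$, and then
$$
\log(\pi v^2/2)=\ell_x+O(x^{-2}\log^2x),\qquad v^2=2x-\ell_x-x^{-1}+O(x^{-2}\log^2x).
$$
Write $\tau_j(x)=T^{(j)}(m)/j!$. By (A.12), $T'(m)^2=m^2+2+O(m^{-2})$ and $T''(m)=1-m^{-2}+O(m^{-4})$. Inserting the expansions for $v$ into these formulae and into (A.12) yields
$$
(\tau_0,\tau_1,\tau_2)=(a_2,b_2,c_2)+O(x^{-3/2}).\tag{A.14}
$$

**Part (b).** The conditional density of $Y$ at $T(w)$ is proportional to $\varphi\{(w-m)/\sigma\}/T'(w)$. So $\tilde a(x)=T(m_0)$, where $m_0\sim m$ solves $m_0+\sigma^2T''(m_0)/T'(m_0)=m$. By (A.12),
$$
m_0=m-\sigma^2/m+O(m^{-3}),\qquad dm_0/dm=1+\sigma^2/m^2+O(m^{-4}).
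$$
It follows that $\tilde a(x)=T(m)-\sigma^2+o(1)$ and
$$
\tilde a'(x)=\frac{\rho T'(m_0)}{T'(v)}\frac{dm_0}{dm}=\rho^2\{1+m^{-2}-v^{-2}+O(v^{-4})\}=\rho^2+\frac{\sigma^2}{2x}+o(x^{-1}).
$$
Here $\Sigma=2\rho^2\sigma^2$ and $\kappa_3=-1/(4\rho^2\Sigma)$, so (A.7) gives $\mu_*=\omega_1\sigma^2$ and $\lambda_*=0$. Using (A.14), and (A.2) with $\eta_x=O(x^{-1}\log x)$, we find
$$
a_*(x)=\rho^2x+A(x)+o(1),\qquad a_*'(x)=\rho^2+\frac{\sigma^2}{2x}+o(x^{-1}),
$$
while $x^{-1/2}b_*(x)-1$ and $xb_*'(x)/b_*(x)-1/2$ are both $O(x^{-1}\log x)$.

The claim about $\Delta_{\rm lim}$ now follows from (A.6) and (A.10). For the parameters (4.1),
$$
\hat a'(x_0)=\tfrac12\{\alpha_u+a_*(x_0)/x_0\}=\rho^2+\frac{\sigma^2}{2u}+o(u^{-1}).
$$
Thus (A.11) holds, which proves the claim about $\Delta_{\rm HT}$.

**Part (c).** We use the following perturbation bound.

**Lemma A.2.** *Fix $K_1,M\ge1$. Let $x$ be large and $\epsilon\ge x^{-M}$ small. Suppose that $p$ acts componentwise, is continuously differentiable, and satisfies*
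$$
|p_j(z)-T(m_j+z)|+|p_j'(z)-T'(m_j+z)|\le K_1\epsilon x^{1/2}(1+|z|)^M,\qquad|z|\le\log(1/\epsilon).
$$
*Then $F_j=T^{-1}\circ p_j-m_j$ is increasing on this interval, and*
$$
\|P_x-\mathcal L\{p(N)\}\|=\|\mathcal L(N)-\mathcal L\{F(N)\}\|\le K\epsilon,
$$
*where $K$ depends only on $K_1$, $M$ and $R$.*

*Proof.* The equality follows from invariance of the norm. On $[m_j/2,2m_j]$ we have $T'\asymp x^{1/2}$ and $T''=O(1)$. Also $\log(1/\epsilon)=O(\log x)$, and $\epsilon\log^{M+1}(1/\epsilon)$ is small. The mean value theorem and the identity $F_j'=p_j'/T'(m_j+F_j)$ therefore give
$$
|F_j(z)-z|+|F_j'(z)-1|\le K\epsilon(1+|z|)^M
$$
on the stated interval. So each $F_j$ is increasing there, and $F$ is injective on the corresponding cube $\mathcal Q$.

On $\mathcal Q$, the density $\varphi_\Omega$ of $N$ satisfies
$$
\varphi_\Omega\{F(z)\}\prod_jF_j'(z_j)=\varphi_\Omega(z)\big[1+O\{\epsilon(1+|z|)^{M+1}\}\big].
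$$
Moreover $\Pr(N\notin\mathcal Q)=o(\epsilon)$. A change of variables gives $\Pr\{F(N)\in A\}\le\Pr(N\in A)+K\epsilon$ for every Borel set $A$. Taking complements finishes the proof. ∎

By (A.13), the Taylor polynomial $\sum_{j\le k}\tau_jz^j$ satisfies the hypothesis of Lemma A.2 with $\epsilon=x^{-(k+2)/2}$ when $k\ge2$. By (A.14), so does the quadratic (4.3) with $\epsilon=x^{-2}$. This proves the upper bounds.

For the lower bound it is enough to treat $d=1$ in Kolmogorov distance. Suppose that along a sequence $x\to\infty$ there are polynomials $p$ of degree at most $k$ with error $o(m^{-k-2})$. Put $\bar p=(p-\tau_0)/\tau_1$. Since $\{T(m+z)-\tau_0\}/\tau_1\to z$, the variable $\bar p(N)$ converges in law to $N$.

The coefficients of $\bar p$ are bounded. If not, dividing by the largest one and passing to a subsequence would give a non-zero polynomial that vanishes at $N$ almost surely. Every subsequential limit of $\bar p$ preserves the law of $N$. It must therefore be $\pm z$, because a polynomial of degree at least two in $N$ has heavier than Gaussian tails. After passing to a subsequence, and replacing $p(z)$ by $p(-z)$ if necessary, we can write
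$$
p(z)=\sum_{j\le k}\tau_jz^j+\tau_1p_0(z),
$$
where $p_0$ has degree at most $k$ and its largest absolute coefficient $|p_0|$ tends to zero.

Lemma A.2 applies with $\epsilon=|p_0|+m^{-k-2}$. By (A.13) and the mean value theorem, uniformly on $|z|\le1$,
$$
F(z)-z=p_0(z)-\frac{(-1)^k}{k+1}m^{-k-2}z^{k+1}+o(\epsilon).
$$
All norms on polynomials of degree at most $k+1$ are equivalent, so $\sup_{|z|\le1}|F(z)-z|\ge k_0\epsilon$. Since $F$ is increasing on $|z|\le\log(1/\epsilon)$, we also have $\Pr\{F(N)\le F(z)\}=\Phi(z/\sigma)+o(\epsilon)$ for $|z|\le1$. The Kolmogorov error is therefore at least
$$
\sup_{|z|\le1}\big|\Phi\{F(z)/\sigma\}-\Phi(z/\sigma)\big|-o(\epsilon)\ge k_0\epsilon\ge k_0m^{-k-2}.
$$
This contradiction proves (4.2). ∎

### A.3 Proof of Theorem 4.2

All components of $(V,W)$ have the same symmetric law. Let $\bar F$ be its survival function, and let $T$ now denote its odd transformation to the Laplace scale. For $w>0$ and $\tau=w^\gamma/\gamma$, a linear change of variables gives $\bar F(w)=Kw^{d+1}e^{-\tau}I_0(\tau)$, where
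$$
I_j(\tau)=\int_{\zeta_1>1}(|\zeta|^\gamma-1)^j\,e^{-\tau(|\zeta|^\gamma-1)}\,d\zeta,\qquad\zeta\in\mathbb R^{1+d}.
$$
The volume of the cap $\{\zeta_1>1,\ |\zeta|^\gamma\le1+y\}$ has exact order $y^{1+d/2}$ as $y\to0$, and grows polynomially as $y\to\infty$. Hence $I_0(\tau)\asymp\tau^{-1-d/2}$ and
$$
I_j(\tau)\le K\tau^{-j}I_0(\tau/2)=O\{\tau^{-j}I_0(\tau)\}.
$$
As $I_0^{(j)}=(-1)^jI_j$, it follows that $(\log I_0)^{(j)}=O(\tau^{-j})$ for $j\ge1$. Thus $T(w)-w^\gamma/\gamma$ is $O(\log w)$, and its $j$th derivative is $O(w^{-j})$.

Put $n_t=(\gamma t)^{1/\gamma}$ and $T_t(w)=T(n_tw)/t$. On compact sets not containing zero, $T_t(w)$ converges to $\operatorname{sign}(w)|w|^\gamma$ at rate $O(t^{-1}\log t)$, together with each derivative. The limit has non-zero derivative there, so $T_t^{-1}$ converges in the same sense to $\psi(y)=\operatorname{sign}(y)|y|^{1/\gamma}$. With $\zeta=T_t^{-1}(x,y)$,
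$$
L_t(x,y)=(\zeta^{\mathsf T}R^{-1}\zeta)^{\gamma/2}+t^{-1}\sum_j\log\{tT_t'(\zeta_j)/n_t\}+\text{const}/t.
$$
No coordinate of $(1,\alpha)$ vanishes, so (V1) holds at the stated rate, with
$$
g(1,y)=\big[1+\{\psi(y)-\rho\}^{\mathsf T}\Omega^{-1}\{\psi(y)-\rho\}\big]^{\gamma/2}.
$$
Substituting
$$
\psi(\alpha+z)-\rho=\frac{|\rho|^{1-\gamma}}{\gamma}\left(z+\frac{1-\gamma}{2\gamma}\frac{z^2}\alpha\right)+O(|z|^3)
$$
gives (V2) with the stated $\Sigma$ and $\kappa$. The coefficient of $z_1^3$ in $\kappa$ is non-zero unless $\gamma=1$, and (3.4) gives the value of $C$ for $d=1$.

Finally, given $V=v$, the density of $W/v-\rho$ at $z$ is proportional to
$$
\exp\big[-v^\gamma\{(1+z^{\mathsf T}\Omega^{-1}z)^{\gamma/2}-1\}/\gamma\big].
$$
The integral of this function is at least $k_0v^{-\gamma d/2}$, while its integral outside any fixed neighbourhood of zero is $O(e^{-k_0v^\gamma})$. We have $x=T(v)\sim v^\gamma/\gamma$, and $T(vw)/T(v)\to\operatorname{sign}(w)|w|^\gamma$ uniformly near $\rho$. This proves (V3). ∎

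### A.4 Proof of Theorem 5.1

Write $y=x-u$. The range $y>3\log u$ contributes at most $u^{-3}$ to the integrated error. All estimates below are uniform in $0\le y\le3\log u$.

**Part (a).** We use the notation of Section A.1. Let $\Psi_\nu(z)=z+\nu z^2\chi(\nu z)$. After rescaling $\chi$ to have small enough support, $1/2\le\Psi_\nu'\le3/2$ for every $\nu$. Define
$$
q_{s,\theta,\nu}(z)=q_{s,\theta}\{\Psi_\nu(z)\}\,\Psi_\nu'(z),
$$
the density of $\Psi_\nu^{-1}(Z)$ when $Z\sim q_{s,\theta}$.

We have $|\Psi_\nu(z)|\ge|z|/2$, $|\partial_\nu\Psi_\nu|\le Kz^2$ and $|\partial_\nu\Psi_\nu'|\le K|z|$. So (A.5) again permits dominated convergence. As $(s,\theta,\nu)\to0$, the derivatives of $q_{s,\theta,\nu}$ in $s$, $\theta$ and $\nu$ tend in $L^1$ to $-\kappa h$, $S$ and $(z^2h)'$. Hence (A.4) holds for this family, with the additional terms $(\nu-\nu')(z^2h)'+o(|\nu-\nu'|)$.

Put $\xi=-\kappa_3\Sigma$ and $\mu_0=2\xi\Sigma$. Since $h'=-zh/\Sigma$,
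$$
-\kappa h+\mu_0h'+\xi(z^2h)'=0.\tag{A.15}
$$
Let $\hat a$ be the tangent line at $u$ to $\tilde a+r\mu_0$. Let $\hat b(x)=\tilde b(u)(x/u)^{\beta_u}$, where $\beta_u=u\tilde b'(u)/\tilde b(u)$. The residual $\{Y-\hat a(x)\}/\hat b(x)$ is distributed as $\mu(x)+e^{\lambda(x)}Z_x$, where, by (A.2),
$$
\lambda(x)=O(u^{-2}y^2),\qquad\mu(x)=-s\mu_0+o(u^{-3/2})y^2.
$$
Set $\nu(x)=\xi/\hat b(x)$, so that
$$
\nu(x)-\nu(u)=\xi(s-u^{-1/2})+o(u^{-3/2})y.
$$
Write $q^{(x)}=q_{s,(\mu(x),\lambda(x)),\nu(x)}$. The extended form of (A.4) expresses $q^{(x)}-q^{(u)}$ as $s-u^{-1/2}$ times the left side of (A.15), plus a remainder $o(u^{-3/2})(1+y^2)$. Thus
$$
\|q^{(x)}-q^{(u)}\|=o(u^{-3/2})(1+y^2).
$$

Let $Z_0\sim q^{(u)}$. By (A.3), $P_x$ is within $o(u^{-3/2})(1+y^2)$ of the law of $\hat a(x)+\hat b(x)\Psi_{\nu(x)}(Z_0)$. This variable equals
$$
\hat a(x)+\hat b(x)Z_0+\xi Z_0^2
$$
unless $|Z_0|\ge k_0u^{1/2}$, an event of exponentially small probability by (A.5). After rescaling $Z_0$, the last display has the form (5.1). Integration against $e^{-y}$ proves (a).

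**Part (b).** We use the notation of Section A.2. We may again assume that all $\rho_j>0$, since (5.1) is preserved by changes of sign and our bound is in total variation. Put $\beta(x)=x\tau_1'(x)/\tau_1(x)$. Because $dv/dx=1/T'(v)$,
$$
\tau_0'(x)=\frac{\rho T'(\rho v)}{T'(v)},\qquad\beta(x)=\frac{\rho\,T(v)\,T''(\rho v)}{T'(v)\,T'(\rho v)}.
$$
By (A.12), these tend to $\rho^2$ and $1/2$, and their logarithmic derivatives in $v$ are $O(v^{-3})$ and $O(v^{-3}\log v)$. Together with (A.13), this gives
$$
\tau_0''=O(x^{-2}),\quad\beta'=O(x^{-2}\log x),\quad\tau_2'=O(x^{-2}),\quad\tau_3=O(x^{-3/2}),\quad\tau_3'=O(x^{-5/2}).
$$

Define $\zeta(z)=z+\tau_3(u)z^3/\tau_1(u)$ and
$$
p_x(z)=\tau_0(u)+\tau_0'(u)(x-u)+\tau_1(u)(x/u)^{\beta(u)}\zeta(z)+\tau_2(u)\zeta(z)^2 .
$$
Then $p_X(N)$ has the form (5.1), with $Z=\tau_1(u)u^{-\beta(u)}\zeta(N)$. We have
$$
\log\frac{\tau_1(x)}{\tau_1(u)(x/u)^{\beta(u)}}=\int_u^x\frac{\beta(t)-\beta(u)}t\,dt=O(u^{-3}y^2\log u).
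$$
The non-zero coefficients of $p_x(z)-\sum_{j\le3}\tau_j(x)z^j$ therefore have the following orders.

| Power of $z$ | 0 | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|---|
| Order | $u^{-2}y^2$ | $u^{-5/2}y^2\log u$ | $u^{-2}y$ | $u^{-5/2}y$ | $u^{-2}$ | $u^{-4}$ |

By (A.13), the remainder of the cubic Taylor polynomial of $T(m+z)$ and its derivative are $O\{u^{-2}(1+|z|)^4\}$ for $|z|=O(\log u)$. Lemma A.2 thus applies with $M=6$ and $\epsilon=u^{-5/2}(1+y^2)$. Integration against $e^{-y}$ proves (b). ∎
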